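\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\usepackage[noadjust]{cite}
\usepackage{amsmath}
\usepackage{amssymb}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}
\DeclareMathOperator{\dist}{dist}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\tr}{\mathsf{T}}

\title{\LARGE \bf An Exact, Smooth, and Qualified Reformulation of\\ Bilevel Programs with a Convex Lower Level}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The duality-based reformulation of Ouattara and Aswani approximates a bilevel program with a convex lower level by differentiable problems that satisfy a constraint qualification. It recovers global minimizers in the limit of vanishing regularization. This paper shows that the limit can be avoided. For any prescribed finite order of smoothness, we construct a sequence of nonlinear programs with one inequality constraint. When the data are analytic, or more generally subanalytic, every sufficiently late member of the sequence satisfies the linear independence constraint qualification and is exact: its global minimizers, local minimizers, and KKT points correspond one-to-one to the global minimizers, local minimizers, and Fritz John C-stationary points of the bilevel program. No uniqueness, calmness, or second-order condition is required. For data that are only smooth the sequence remains qualified and consistent, and we show that exactness can then no longer be guaranteed.
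\end{abstract}

\section{Introduction}

In a bilevel program, a leader chooses $x\in\R^n$ and a follower responds with an optimal $y\in\R^m$. The optimistic version is
\begin{equation*}\tag*{\hbox{$\mathsf{BLP}$}}
\begin{aligned}
\min_{x,y}\ & F(x,y)\\
\text{s.t. } & G(x)\leq 0\\
& y\in S(x)=\arg\min_z\{f(x,z)\ |\ g(x,z)\leq 0\}
\end{aligned}
\end{equation*}
where $g$ has $p$ components and $G$ has $q$ components. We consider lower level problems that are convex, as they are in the routing and inverse optimization models of \cite{oa}.

To hand \textsf{BLP} to a nonlinear programming method, one would like a single-level problem that is smooth, satisfies a constraint qualification, and has the same solutions. This paper asks whether one problem can have all three properties, even when \textsf{BLP} is degenerate.

\subsection{Existing Solution Approaches}

The classical reformulations use the \textsf{KKT} conditions or the value function of the lower level. Both violate the Mangasarian-Fromovitz constraint qualification (\textsf{MFCQ}) \cite{scheel,yezhu}, and the first can create local minimizers \cite{dempedutta}. Elastic penalties \cite{anitescu} and lifting \cite{ostein} give smooth exact problems, but their guarantees depend on regularity of the complementarity system. For subanalytic data, a fractional power of a residual is an exact penalty without such regularity \cite{warga,lprw}. That penalty is not differentiable.

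Ouattara and Aswani \cite{oa} bound the lower level duality gap by $\epsilon$ and smooth the dual function with a parameter $\mu$. Their problem $\mathsf{DBP}(\epsilon,\mu)$ is differentiable for $\mu>0$ and satisfies \textsf{MFCQ} for $\epsilon>0$, and its global minimizers accumulate at those of \textsf{BLP} as $\epsilon,\mu\downarrow0$ (Theorem 3 and Corollary 4 of \cite{oa}). Later reformulations use the Wolfe and Mond-Weir duals \cite{wolfe,mondweir}. Their unrelaxed versions again have difficulties with \textsf{MFCQ} and with local minimizers \cite{dempemehlitz}.

Recent work strengthens the asymptotic theory. Royset \cite{royset} proves convergence of a lifted formulation under calmness conditions, without convexity. For the regularized gap function of \cite{yao}, Bai, Zeng, and Zhang \cite{bzz} show that limits of approximate stationary points are C-stationary under the complementarity version of \textsf{MFCQ}, denoted \textsf{MPCC-MFCQ}. They obtain M-stationary limits from subproblems that retain complementarity constraints.

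\subsection{Exact Duality-Based Approach}

We construct problems $\mathsf{EDP}(k)$, indexed by an integer $k$, whose functions have any prescribed finite order of smoothness allowed by the data. Under the hypotheses of \cite{oa}, they are consistent approximations of \textsf{BLP} and, for large $k$, satisfy the linear independence constraint qualification (\textsf{LICQ}).

Our main result, Theorem \ref{thm:exact}, replaces convergence by equality. If the data are subanalytic and $k$ is large, then $\mathsf{EDP}(k)$ has the same optimal value, global minimizers, and local minimizers as \textsf{BLP}. With the sharpest version of the construction, its \textsf{KKT} points are precisely the C-stationary points of \textsf{BLP} in Fritz John form. Lower level solutions and multipliers may be nonunique, and \textsf{MPCC-MFCQ} may fail. We know of no earlier reformulation with these properties.

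The construction has three steps. First, we measure infeasibility by the least regularization at which a duality gap constraint is met. Second, we take a fractional exact penalty as in \cite{warga,lprw} and smooth it by an amount that vanishes at stationary points. Putting a stationarity residual into a merit function is an idea of Di Pillo and Grippo \cite{dipillo}. Third, we remove the remaining singularities by a homeomorphism that is a diffeomorphism everywhere else. This step builds on Haj\l asz's derivation \cite{hajlasz} of Whitney's critical arc \cite{whitney} from Assouad's embedding \cite{assouad}.

\subsection{Outline}

Section \ref{sec:prelim} collects tools and assumptions. Section \ref{sec:gap} constructs the gap function and relates it to stationarity. Section \ref{sec:edp} defines $\mathsf{EDP}(k)$ and proves constraint qualification, consistency, and exactness. Section \ref{sec:ex} gives an algorithmic consequence and two examples that delimit the main theorem.

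\section{Preliminaries}
\label{sec:prelim}

\subsection{Notation}

We write $w=(x,y)\in\R^d$ with $d=n+m$. The feasible set of \textsf{BLP} is $\cF$, and its optimal value is $F^*$. The lower level Lagrangian is $\cL(x,y,\lambda)=f(x,y)+\lambda^\tr g(x,y)$. A gradient without subscript is taken in $w$, and $D^j$ is the $j$-th derivative. Norms are Euclidean. The relation $a\lesssim b$ means $a\leq Cb$ for a constant $C$, and $a\asymp b$ means $a\lesssim b\lesssim a$.

\emph{Definable} means globally subanalytic. Semialgebraic sets and bounded subanalytic sets are definable, and so is any set obtained from definable sets by a first-order formula \cite{vdm}.

\subsection{Technical Results}

We begin with a standard criterion for smoothness.

\begin{lemma}
\label{lem:ext}
Let $h$ be continuous on a Euclidean space, zero on a closed set $Z$, and $\cC^r$ off $Z$. Suppose $D^jh$ tends to zero at each boundary point of $Z$ for $1\leq j\leq r$. Then $h\in\cC^r$, and these derivatives vanish on $Z$.
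\end{lemma}

\begin{proof}
Let $\zeta_0\in Z$ and $\zeta\notin Z$. Apply the mean value theorem between $\zeta$ and the last point of the segment $[\zeta_0,\zeta]$ that lies in $Z$. This gives $h(\zeta)=o(\|\zeta-\zeta_0\|)$, so $Dh(\zeta_0)=0$ and $Dh$ is continuous. Repeat with the partial derivatives.
\end{proof}

We use two published facts about definable functions.\vspace{0.4em}

\noindent\textbf{F1.} If $\omega:A\times(0,1]\to(0,\infty)$ is definable, then there is an integer $b\geq1$ such that, for every $a\in A$, we have $\omega(a,t)\geq t^b$ for all sufficiently small $t$. The range of $t$ may depend on $a$, but $b$ does not (Proposition 5.2 of \cite{miller}; see also Section 4 of \cite{vdm}).\vspace{0.4em}

\noindent\textbf{F2.} If $h\geq0$ is definable and $\cC^1$ on a bounded open set, then there are $c,c'>0$ and $\theta\in(0,1]$ with $\|\nabla h\|\geq ch^{1-\theta}$ wherever $0<h<c'$ \cite{kurdyka}.\vspace{0.4em}

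The first fact gives a form of the \L ojasiewicz inequality that does not require continuity.

\begin{lemma}
\label{lem:loj}
Let $h_1,h_2\geq0$ be definable on a set $W$, with $h_2$ bounded. If $h_1(w^\nu)\to0$ implies $h_2(w^\nu)\to0$ for all sequences in $W$, then $h_2^b\lesssim h_1$ for some integer $b\geq1$.
\end{lemma}

\begin{proof}
The function $\omega(t)=\inf(\{h_1(w):h_2(w)\geq t\}\cup\{1\})$ is definable, positive, and nondecreasing. By \textbf{F1}, $\omega(t)\gtrsim t^b$ for bounded $t>0$. Take $t=h_2(w)$.
\end{proof}

The objects in the next lemma, and the constants in its estimates, depend only on $d$ and $N$.

\begin{lemma}
\label{lem:snow}
Let $N\geq2$ be an integer. There are a map $E:\R^d\to\R^\ell$ with closed image $\cM$, a continuous function $\rho\asymp\dist(\cdot,\cM)$, and a map $\Theta:\R^\ell\to\R^d$ such that $\Theta,\rho^{2N}\in\cC^{N-1}$ and, for $1\leq j<N$,
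\begin{gather}
\|E(w)-E(w')\|\asymp\|w-w'\|^{1/N},\label{eq:E}\\
\|\Theta(s)-w\|\lesssim\|s-E(w)\|^N,\label{eq:Th}\\
\|D^j\Theta\|\lesssim\rho^{N-j},\qquad\|D^j\rho^{2N}\|\lesssim\rho^{2N-j}.\label{eq:DTh}
\end{gather}
There is also a continuous family $E_\tau(w)$, $\tau\geq0$, that has $E_0=E$, is smooth for $\tau>0$, and satisfies
\begin{equation}
\label{eq:moll}
\|\partial_w^i\partial_\tau^lE_\tau(w)\|\lesssim\tau^{1-Ni-l},\qquad 1\leq i+l<N.
\end{equation}
The ratio $\ell/d$ depends only on $N$.
\end{lemma}

\begin{proof}
By Assouad's theorem \cite{assouad}, the line with the metric $|t-t'|^{1/N}$ has a bi-Lipschitz embedding into a Euclidean space. Applying it to each coordinate gives (\ref{eq:E}), which implies that $\cM$ is closed.

Let $\rho$ be the regularized distance to $\cM$, and let $\{\phi_i\}$ be a Whitney partition of unity on $\R^\ell\setminus\cM$ (Chapter VI of \cite{estein}). Thus $\|D^j\rho\|\lesssim\rho^{1-j}$ and $\|D^j\phi_i\|\lesssim\rho^{-j}$, the supports have bounded overlap, and there are points $w_i$ with $\|s-E(w_i)\|\lesssim\rho(s)$ on the support of $\phi_i$. Set $\Theta=E^{-1}$ on $\cM$ and $\Theta=\sum_i\phi_iw_i$ elsewhere. For $s$ in the support of $\phi_i$, (\ref{eq:E}) gives $\|w_i-w\|\lesssim\|s-E(w)\|^N$. This proves (\ref{eq:Th}). It also proves the bound on $D^j\Theta=\sum_i(w_i-w)D^j\phi_i$, by choosing $E(w)$ nearest to $s$. By (\ref{eq:Th}), $D\Theta=0$ on $\cM$. Smoothness across $\cM$ now follows from Lemma \ref{lem:ext}, applied to $D\Theta$ and to $\rho^{2N}$.

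Finally, let $E_\tau$ be the convolution of $E$ with a standard mollifier of radius $\tau^N$. The differentiated kernel has integral zero and $L^1$ norm $O(\tau^{-Ni-l})$, while $E$ varies by $O(\tau)$ on its support. This gives (\ref{eq:moll}).
\end{proof}

\subsection{Assumptions}

Fix an integer $r\geq1$ and let $X=\{x:G(x)\leq0\}$. The following four assumptions hold throughout. For $r=1$ they are the hypotheses of \cite{oa}.\vspace{0.4em}

\noindent\textbf{A1.} We have $F,G,f,g\in\cC^{r+1}$, and $f(x,\cdot)$ and $g_i(x,\cdot)$ are convex for every $x\in\R^n$.\vspace{0.4em}

\noindent\textbf{A2.} The set $\{y:g(x,y)\leq0\text{ for some }x\in X\}$ is bounded.\vspace{0.4em}

\noindent\textbf{R1.} The system $g(x,\cdot)<0$ is solvable for every $x\in X$.\vspace{0.4em}

\noindent\textbf{R2.} The set $X$ is nonempty and compact, and \textsf{MFCQ} holds for $G\leq0$ at all of its points.\vspace{0.4em}

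\noindent Exactness requires one further assumption. It holds for real analytic data and for semialgebraic data.\vspace{0.4em}

\noindent\textbf{S1.} The functions $F,G,f,g$ are subanalytic.\vspace{0.4em}

By appending constraints that are never active, we may assume $\|x\|^2-R_0^2$ is a component of $G$ and $\|y\|^2-R_0^2$ is a component of $g$.

If $g(x,\hat y)<0$, then every lower level multiplier satisfies $\sum_i\lambda_i|g_i(x,\hat y)|\leq f(x,\hat y)-f(x,y)$ for $y\in S(x)$. Since $\hat y$ stays strictly feasible near $x$, the multipliers are uniformly bounded over $X$. We fix $K$ strictly larger than all their entries.

\section{Self-Regularized Duality Gap}
\label{sec:gap}

This section describes $\cF$ as the zero set of a $\cC^r$ function of $w$ alone. Keeping the multipliers out of the variables is what later allows us to match local minimizers.

\subsection{Definition and Solution Properties}

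For $\mu\geq0$, let $\psi_\mu(t)=\frac12(t+\sqrt{t^2+4\mu^2})$ be the usual hyperbolic smoothing of $\max\{t,0\}$. It is convex and nondecreasing in $t$, and it is nondecreasing and 1-Lipschitz in $\mu$. For $\mu>0$ we have $\psi_\mu'(t)=\psi_1'(t/\mu)\in(0,1)$ and
\begin{equation}
\label{eq:psi}
\psi_\mu'(t)\geq\frac{\mu^2}{t^2+4\mu^2},\qquad\psi_\mu'(t)\leq\frac{\mu^2}{t^2}\ \text{ if }t<0.
\end{equation}
Define
\begin{align*}
P(x,y,\mu)&=\textstyle f(x,y)+K\sum_i\psi_\mu(g_i(x,y)),\\
H(x,\mu)&=\textstyle\min_zP(x,z,\mu),\\
\Delta(w,\mu)&=\textstyle P(x,y,\mu)-H(x,\mu)+\sum_j\psi_\mu(G_j(x)).
\end{align*}
By the minimax theorem, $H(x,\mu)$ is also the maximum over $\lambda\in[0,K]^p$ of the regularized dual function
\[
\textstyle\inf_z\cL(x,z,\lambda)+2\mu\sum_i\sqrt{\lambda_i(K-\lambda_i)},
\]
so $P-H$ is a duality gap. The ball constraint in $g$ makes $P$ coercive in $y$, uniformly for bounded $(x,\mu)$. Hence its minimizers are locally bounded, and $H$ is continuous.

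Let $B=Kp+q+1$. The function $\Delta(w,\cdot)$ is nonnegative and $(B-1)$-Lipschitz. Therefore
\begin{equation}
\label{eq:e}
\Delta(w,\mu)=B\mu
\end{equation}
has a unique solution $\mu=e(w)\geq0$, which is continuous in $w$. It is the least $\mu$ for which $w$ satisfies the relaxed constraint $\Delta(w,\mu)\leq B\mu$. Our gap function is
\[
\gamma(w)=e(w)^{10r}.
\]

\begin{proposition}
\label{prop:zero}
The function $\gamma$ has compact sublevel sets, and its zero set is $\cF$. In particular, $\mathsf{BLP}$ has a solution. Under $\mathbf{S1}$, $\gamma$ is definable on every ball.
\end{proposition}

\begin{proof}
The Lipschitz bound gives $\Delta(w,0)/(2B-1)\leq e(w)\leq\Delta(w,0)$. The two ball constraints make the sublevel sets of $\Delta(\cdot,0)$ bounded. For $x\in X$ and a lower level multiplier $\lambda$,
\[
\textstyle P(x,y,0)\geq\cL(x,y,\lambda)+\sum_i(K-\lambda_i)\max\{g_i(x,y),0\}.
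\]
Since $\lambda_i<K$, it follows that $\arg\min P(x,\cdot,0)=S(x)$. So $\Delta(w,0)=0$ exactly on the nonempty set $\cF$. For $w$ in a ball, all variables in the definition of $\gamma$ range over bounded sets, which gives definability.
\end{proof}

\subsection{Differentiability}

\begin{proposition}
\label{prop:smooth}
We have $\gamma\in\cC^r$. Moreover, there is $\gamma_0>0$ such that $\nabla\gamma\neq0$ wherever $0<\gamma\leq\gamma_0$.
\end{proposition}

\begin{proof}
All estimates are on bounded sets with $\mu>0$. Homogeneity of $\psi$ in $(t,\mu)$ gives $\|D^jP\|\lesssim\mu^{1-j}$ for $1\leq j\leq r+1$. The ball constraint and (\ref{eq:psi}) give $\nabla^2_{yy}P\succeq c\mu^2I$. Thus $P(x,\cdot,\mu)$ has a unique minimizer $z(x,\mu)$, which is $\cC^r$.

We claim $\|D^jz\|\lesssim\mu^{4-7j}$ for $1\leq j\leq r$. Differentiating $\nabla_yP(x,z,\mu)=0$ once proves this for $j=1$. Differentiating $j\geq2$ times and using induction bounds $D^jz$ by terms $\mu^{-2}\mu^{-i}\mu^{4i-7j}$ with $2\leq i\leq j$, which proves the claim. The derivative $DH$ is bounded by the envelope formula, and the chain rule gives $\|D^jH\|\lesssim\mu^{4-7j}$. Hence $\|D^j\Delta\|\lesssim\mu^{-10(j-1)}$ for $1\leq j\leq r$.

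Since $B-\partial_\mu\Delta\geq1$, the function $e$ is $\cC^r$ off $\cF$. Repeated differentiation of (\ref{eq:e}) yields $\|D^je\|\lesssim e^{-10(j-1)}$. Therefore $\|D^j\gamma\|\lesssim e^{10(r-j)+9}$, and Lemma \ref{lem:ext} shows $\gamma\in\cC^r$.

For $w\notin\cF$, put $\mu=e(w)$, $z=z(x,\mu)$, and
\begin{gather*}
\lambda_i=K\psi_\mu'(g_i(x,z)),\qquad\hat\lambda_i=K\psi_\mu'(g_i(x,y)),\\
\hat\kappa_j=\psi_\mu'(G_j(x)).
\end{gather*}
Then $\nabla_y\cL(x,z,\lambda)=0$, and $\nabla\gamma(w)$ is a positive multiple of
\begin{multline}
\label{eq:grad}
\nabla\Delta=\nabla\cL(x,y,\lambda)-\nabla\cL(x,z,\lambda)\\
+\nabla g(x,y)^\tr(\hat\lambda-\lambda)+\nabla G(x)^\tr\hat\kappa.
\end{multline}
If $G(x)\leq0$, then $\psi_\mu(G_j)\leq\mu$, so (\ref{eq:e}) forces $P-H\geq\mu$. As $P$ is Lipschitz uniformly in $\mu$, we obtain the alternative
\begin{equation}
\label{eq:alt}
\|y-z\|\gtrsim\mu\quad\text{or}\quad\|\hat\kappa\|\geq1/2.
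\end{equation}
Now suppose $\nabla\gamma(w)=0$. Then $\nabla_yP=0$, so $y=z$, $\nabla G^\tr\hat\kappa=0$, and $\|\hat\kappa\|\geq1/2$. If such points accumulated at $\cF$, a limit of $\hat\kappa$ would be nonzero, nonnegative, and by (\ref{eq:psi}) supported on active constraints. This contradicts \textbf{R2}.
\end{proof}

\subsection{Stationarity Properties}

We call $w\in\cF$ \emph{C-stationary} if there are a lower level multiplier $\lambda$ and a nonzero vector $(a,v,\eta,\kappa)$ such that
\begin{equation}
\label{eq:C}
\begin{gathered}
a\nabla F+\nabla(v^\tr\nabla_y\cL)+\nabla g^\tr\eta+\nabla G^\tr\kappa=0,\\
\kappa_jG_j=0,\quad\eta_ig_i=0,\quad\lambda_i\nabla_yg_i^\tr v=0,\\
a\geq0,\quad\kappa\geq0,\quad\eta_i\nabla_yg_i^\tr v\geq0
\end{gathered}
\end{equation}
at $w$ for all $i,j$. The set of such points is $\Sigma$; it is compact. This is the Fritz John form of C-stationarity for the \textsf{KKT} reformulation \cite{scheel}. If \textsf{MPCC-MFCQ} holds at $(w,\lambda)$, then $a>0$, and (\ref{eq:C}) is the condition used in \cite{bzz}.

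The first case in the next proof follows the pattern of \cite{fjq,bzz}. The second case arises because $z$ need not be close to $y$.

\begin{proposition}
\label{prop:akkt}
Suppose $w^\nu\to\bar w\in\cF$ and $\nabla F(w^\nu)+\alpha^\nu\nabla\gamma(w^\nu)\to0$ with $\alpha^\nu\geq0$. Then $\bar w\in\Sigma$. In particular, every local minimizer of $\mathsf{BLP}$ lies in $\Sigma$.
\end{proposition}

\begin{proof}
If infinitely many $w^\nu$ lie in $\cF$, then $\nabla F(\bar w)=0$ and we are done. Otherwise we drop the index, use the notation of (\ref{eq:grad}), and rescale $\alpha$ so that $\nabla F+\alpha\nabla\Delta\to0$. Here $\mu\to0$. Let $\Lambda\geq1$ be the norm of
\[
\big(1,\ \alpha(y-z),\ \alpha(\hat\lambda-\lambda),\ \alpha\hat\kappa\big).
\]
Along a subsequence, this vector divided by $\Lambda$ converges to a unit vector $(a,v,\eta,\kappa)$, and $(z,\lambda,\hat\lambda)\to(\bar z,\bar\lambda,\tilde\lambda)$. The point $\bar z$ minimizes $P(\bar x,\cdot,0)$, so $\bar z\in S(\bar x)$. By (\ref{eq:psi}), $\bar\lambda$ is a multiplier at $\bar z$, and hence at every point of $S(\bar x)$. By (\ref{eq:alt}), $\alpha\mu^2/\Lambda\to0$. So (\ref{eq:psi}) gives $\kappa_jG_j(\bar x)=0$. We verify the rest of (\ref{eq:C}) with the multiplier $\bar\lambda$.

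The first case is $\bar z=\bar y$. Divide $\nabla F+\alpha\nabla\Delta$ by $\Lambda$ and expand the difference in (\ref{eq:grad}) to first order in $y-z$. The limit is the first line of (\ref{eq:C}). If $g_i(\bar w)<0$, then $\lambda_i$ and $\hat\lambda_i$ are $O(\mu^2)$, so $\eta_i=0$. Next let $c_i=g_i(x,y)-g_i(x,z)$, and note $\alpha c_i/\Lambda\to\nabla_yg_i^\tr v$. Monotonicity of $\psi_\mu'$ gives $(\hat\lambda_i-\lambda_i)c_i\geq0$, which yields the sign condition.

It remains to treat $\bar\lambda_i>0$, where it suffices to show $|c_i|\leq o(1)|\hat\lambda_i-\lambda_i|$. If $\tilde\lambda_i\neq\bar\lambda_i$, this holds because $c_i\to0$. Otherwise $\lambda_i/K$ and $\hat\lambda_i/K$ stay in a compact subinterval of $(0,1)$. There $(\psi_1')^{-1}$ is Lipschitz, so $|c_i|\lesssim\mu|\hat\lambda_i-\lambda_i|$.

The second case is $\bar z\neq\bar y$. Then $\alpha/\Lambda$ converges to some $t\geq0$, with $v=t(\bar y-\bar z)$ and $\eta=t(\tilde\lambda-\bar\lambda)$. On the segment $[\bar y,\bar z]\subseteq S(\bar x)$, the function $\cL(\bar x,\cdot,\bar\lambda)$ is constant and $\nabla_y\cL=0$. So for every direction $h$ and every $t'>0$, the quotient
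\[
\big(\cL(\bar x+t'h,\cdot,\bar\lambda)-\cL(\bar x,\cdot,\bar\lambda)\big)/t'
\]
is convex on the segment. Letting $t'\downarrow0$ for both $h$ and $-h$ shows that $\nabla_x\cL$ is affine there. Consequently
\[
t\big(\nabla\cL(\bar x,\bar y,\bar\lambda)-\nabla\cL(\bar x,\bar z,\bar\lambda)\big)=\nabla(v^\tr\nabla_y\cL)(\bar w,\bar\lambda),
\]
and the first line of (\ref{eq:C}) follows from (\ref{eq:grad}). If $g_i(\bar w)<0$, then $\tilde\lambda_i=\bar\lambda_i=0$. If $\bar\lambda_i>0$, then $g_i(\bar x,\cdot)$ vanishes on the segment, so $\nabla_yg_i^\tr v=0$. If $\bar\lambda_i=g_i(\bar w)=0$, then $\eta_i\geq0$, and convexity gives $\nabla_yg_i^\tr v\geq-tg_i(\bar x,\bar z)\geq0$.

For the last assertion, let $w^\nu$ minimize $F(w)+\|w-\bar w\|^2+\nu\gamma(w)$ over a small closed ball around a local minimizer $\bar w$. Then $w^\nu\to\bar w$, and the hypothesis holds with $\alpha^\nu=\nu$.
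\end{proof}

A \emph{test function} is a function $T\in\cC^r(\R^d)$ with
\[
\Sigma\subseteq\{T=0\}\subseteq\cF.
\]
The choice $T=\gamma$ is always available. One more derivative of the data gives the sharpest choice. It is built from the values and the first two derivatives of the data at $w$ only.

\begin{proposition}
\label{prop:test}
If $F,G,f,g\in\cC^{r+2}$, then the function $T_*$ in (\ref{eq:T}) is a test function whose zero set is $\Sigma$.
\end{proposition}

\begin{proof}
Let $\omega=(\lambda,a,v,\eta,\kappa)$ range over the box $\Omega=[0,K]^p\times[-1,1]^{1+m+p+q}$, and let $l=\dim\Omega$. Consider the system consisting of $G\leq0$, the lower level \textsf{KKT} conditions, (\ref{eq:C}), and $\|(a,v,\eta,\kappa)\|^2=1$. Let $V(w,\omega)$ be the sum of the squared residuals of its equations and the $(r+1)$-th powers of the violations of its inequalities. Then $V\in\cC^r$, and $V_0(w)=\min_\Omega V(w,\cdot)$ vanishes exactly on $\Sigma$. Set $T_*=0$ on $\Sigma$, and elsewhere
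\begin{equation}
\label{eq:T}
T_*=1/I,\qquad I(w)=\textstyle\int_\Omega V(w,\omega)^{-(l+r+1)}\,d\omega.
\end{equation}
For bounded $w$, we have $V\lesssim V_0$ within distance $V_0$ of a minimizing $\omega$. Hence $I\gtrsim V_0^{-r-1}$. Differentiating under the integral gives $\|D^jI\|\lesssim IV_0^{-j}$. Thus $\|D^jT_*\|\lesssim V_0^{r+1-j}$ for $0\leq j\leq r$, and Lemma \ref{lem:ext} applies.
\end{proof}

\section{Exact Duality-Based Reformulation}
\label{sec:edp}

We first write the reformulation in coordinates where its minimizers are easy to analyze. We then change to coordinates where it is smooth.

\subsection{Definition}

Fix a test function $T$ and an integer $k>r$, and apply Lemma \ref{lem:snow} with $N=k^2$. For $(w,u)\in\R^d\times\R^\ell$, let
\begin{align*}
Q&=(T(w)^2+\|u\|^2)^{1/2},\qquad\sigma=(Q/k)^N,\\
\Phi_k(w,u)&=F(w)+k^2\big(\gamma(w)+\sigma\big)^{1/k}.
\end{align*}
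The function $\Phi_k$ is $\cC^r$ where $Q>0$. It satisfies $\Phi_k\geq F$, with equality where $Q=0$.

Our decision variables are $(s,\xi)\in\R^\ell\times\R^d$. They determine $(w,u)=\pi(s,\xi)$ through the successive formulas
\begin{equation}
\label{eq:pi}
\begin{aligned}
R&=\big(T(\Theta(s))^{2N}+\rho(s)^{2N}+\|\xi\|^{2N}\big)^{1/(2N)},\\
w&=\Theta(s)+R^{N-1}\xi,\\
\tau&=\big(T(w)^{2N}+\rho(s)^{2N}+\|w-\Theta(s)\|^2\big)^{1/(2N)},\\
u&=s-E_{\delta\tau}(w).
\end{aligned}
\end{equation}
The constant $\delta>0$ depends only on $d$ and $N$, and it is chosen in the next proof. The reformulation is
\begin{equation*}\tag*{\hbox{$\mathsf{EDP}(k)$}}
\begin{aligned}
\min_{s,\xi}\ &\Phi_k(w,u)\\
\text{s.t. }&\gamma(w)+\|u/k\|^{2N}\leq1/k
\end{aligned}
\end{equation*}
where $(w,u)$ abbreviates $\pi(s,\xi)$. We also set
\[
Z=\{R=0\}=\{(E(w),0):T(w)=0\}.
\]

\begin{proposition}
\label{prop:pi}
The map $\pi$ is a homeomorphism of $\R^{\ell+d}$ onto $\R^{d+\ell}$, and it is a local $\cC^r$ diffeomorphism off $Z$. We have $Q\asymp\tau\asymp R$ on bounded sets, and $\pi(E(w),0)=(w,0)$ whenever $T(w)=0$.
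\end{proposition}

\begin{proof}
We factor $\pi$ as $(s,\xi)\mapsto(s,w)\mapsto(w,u)$. For fixed $s$, the map $\xi\mapsto R^{N-1}\xi$ is radial, with a strictly increasing and unbounded profile. So the first factor is a bijection. Where $R>0$, its Jacobian in $\xi$ is the positive definite matrix
\[
R^{N-1}\big(I+(N-1)R^{-2N}\|\xi\|^{2N-2}\xi\xi^\tr\big).
\]

Next regard $\tau$ as a function of $(s,w)$. Where $\tau>0$, (\ref{eq:DTh}) gives
\[
\|\nabla_s\tau\|\lesssim\tau^{1-2N}\big(\rho^{2N-1}+\|w-\Theta(s)\|\rho^{N-1}\big)\lesssim1.
\]
For fixed $w$, $\tau$ can vanish only at $s=E(w)$. So $\tau$ is Lipschitz in $s$, with a constant depending only on $d$ and $N$. By (\ref{eq:moll}), we can choose $\delta$ so that $s\mapsto E_{\delta\tau}(w)$ is $\frac12$-Lipschitz for every $w$. The second factor is then a bijection by the contraction principle, and it is a local $\cC^r$ diffeomorphism where $\tau>0$. Both factors are continuous, so they are homeomorphisms by invariance of domain.

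We now compare $Q$, $\tau$, and $R$. Put $A=|T(w)|+\|s-E(w)\|$. At $s=E(w)$ we have $\tau=|T(w)|$ and $\|u\|\lesssim|T(w)|$. Since $u$ is bi-Lipschitz in $s$ and $\tau$ is Lipschitz in $s$, we get $Q\asymp A$ and $\tau\lesssim A$. Let $E(w')$ be a point of $\cM$ nearest to $s$. By (\ref{eq:Th}), $\|w-w'\|\lesssim\tau^N$, and so (\ref{eq:E}) gives $A\lesssim\tau$. Thus $Q\asymp\tau$. Finally,
\[
\|\xi\|^N\leq\|w-\Theta(s)\|\leq\min\{R^N,\tau^N\},
\]
and $T$ is locally Lipschitz. These facts give $\tau\asymp R$ on bounded sets. The last assertion follows directly from (\ref{eq:pi}).
\end{proof}

\subsection{Constraint Qualification}

\begin{theorem}
\label{thm:licq}
The objective and the constraint function of $\mathsf{EDP}(k)$ are $\cC^r$ on $\R^{\ell+d}$, and its feasible set is compact. Every point of $Z$ is strictly feasible and has zero objective gradient. If $k\geq1/\gamma_0$, then $\mathsf{LICQ}$ holds at every feasible point.
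\end{theorem}

\begin{proof}
We estimate derivatives in $(s,\xi)$ on bounded subsets of $\{R>0\}$, with constants that may depend on $k$. For $a\geq1$, say that $h$ has \emph{order} $a$ if $\|D^jh\|\lesssim R^{a-j}$ for $1\leq j\leq r$. Say it has \emph{full order} $a$ if also $\|h\|\lesssim R^a$. Since $R$ is bounded, each order implies the lower ones. The product and chain rules give:
\begin{enumerate}
\item[(i)] Full orders add under multiplication.
\item[(ii)] A $\cC^r$ function of a bounded map of order $a$ has order $a$.
\item[(iii)] If $h\gtrsim R^a$ has order $a$ and $1/a\leq b\leq1$, then $h^b$ has order $ab$.
\end{enumerate}
For (iii), each term of $D^j(h^b)$ is bounded by $h^{b-i}R^{ia-j}\lesssim R^{ab-j}$ for some $i\geq1$.

By (\ref{eq:DTh}), $\Theta$ has order $N$ and $\rho^{2N}$ has full order $2N$. The functions $T\circ\Theta$ and $\xi$ are bounded by $R$, so they have full order 1. Hence $R^{2N}$ has full order $2N$, and $R$ has full order 1. It follows that $R^{N-1}\xi$ has full order $N$, and $w$ has order $N$. Because $N>r$, Lemma \ref{lem:ext} shows $R^{N-1}\xi\in\cC^r$. Thus $w\in\cC^r$, and $Dw=0$ on $Z$.

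Using $\tau\asymp R$, the same rules show that $T(w)$ and then $\tau$ have full order 1. By (\ref{eq:moll}), each term in the $j$-th derivative of $E_{\delta\tau}(w)$ is bounded by
\[
R^{1-Ni-l}\,R^{Ni+l-j}=R^{1-j}.
\]
Since $\|u\|\leq Q\asymp R$, we conclude that $u$ and then $Q$ have full order 1.

Therefore $\gamma(w)+\sigma$ has order $N$, and it is at least a constant times $R^N$. By (iii), $(\gamma(w)+\sigma)^{1/k}$ has order $k>r$. This function is continuous and vanishes on $Z$. By Lemma \ref{lem:ext} it is $\cC^r$, with zero gradient on $Z$. The same holds for $\|u\|^{2N}$. This proves smoothness and the statement about $Z$. Compactness follows from Propositions \ref{prop:zero} and \ref{prop:pi}.

An active point lies off $Z$, so we may check \textsf{LICQ} in the coordinates $(w,u)$. If $u\neq0$, the gradient of the constraint in $u$ is nonzero. If $u=0$, then $\gamma(w)=1/k$, and $\nabla\gamma(w)\neq0$ by Proposition \ref{prop:smooth}.
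\end{proof}

\subsection{Consistency of Approximation}

From here on, constants are independent of $k$. Every feasible $w$ belongs to the compact set $W=\{\gamma\leq1\}$, on which $T$, $\nabla T$, and $\nabla F$ are bounded. The next lemma says that the dependence of $\sigma$ on $w$ barely affects the \textsf{KKT} conditions.

\begin{lemma}
\label{lem:kkt}
At a $\mathsf{KKT}$ point of $\mathsf{EDP}(k)$ outside $Z$, we have $u=0$, $T(w)\neq0$, and
\begin{equation}
\label{eq:res}
\|\nabla F(w)+\alpha\nabla\gamma(w)\|\lesssim k^2\big(|T(w)|/k\big)^{k-1}
\end{equation}
for some $\alpha\geq k(\gamma(w)+\sigma)^{1/k-1}$.
\end{lemma}

\begin{proof}
We may again use the coordinates $(w,u)$. Let $\beta\geq0$ be the multiplier, and put $\alpha_0=k(\gamma+\sigma)^{1/k-1}$. The gradient of the Lagrangian in $u$ is a positive multiple of $u$. So $u=0$ and $|T|=Q>0$. The equation in $w$ is $\nabla F+(\alpha_0+\beta)\nabla\gamma=-\alpha_0\nabla\sigma$, and
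\[
\alpha_0\|\nabla\sigma\|\leq k^3\sigma^{1/k}\frac{\|\nabla T\|}{|T|}=k^2\Big(\frac{|T|}{k}\Big)^{k-1}\|\nabla T\|.
\]
This gives (\ref{eq:res}) with $\alpha=\alpha_0+\beta$.
\end{proof}

The following result does not use \textbf{S1}.

\begin{theorem}
\label{thm:cons}
As $k\to\infty$, the optimal value of $\mathsf{EDP}(k)$ tends to $F^*$. If $w^k$ comes from an $o(1)$-minimizer of $\mathsf{EDP}(k)$, then every cluster point of $w^k$ solves $\mathsf{BLP}$. If $w^k$ comes from a $\mathsf{KKT}$ point, then every cluster point lies in $\{T=0\}$.
\end{theorem}

\begin{proof}
A solution $w^*$ of \textsf{BLP} lies in $\Sigma$, so $\Phi_k(w^*,0)=F^*$. Hence the optimal value lies between $\min\{F:\gamma\leq1/k\}$ and $F^*$. The first two assertions follow from $\Phi_k\geq F$ and compactness. At a \textsf{KKT} point, either $T(w^k)=0$ or (\ref{eq:res}) holds. The right side of (\ref{eq:res}) tends to zero uniformly on $W$, so Proposition \ref{prop:akkt} gives the third assertion.
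\end{proof}

\subsection{Exactness}

We can now prove the main result.

\begin{theorem}
\label{thm:exact}
Suppose $\mathbf{A1},\mathbf{A2},\mathbf{R1},\mathbf{R2}$, and $\mathbf{S1}$ hold, and let $T$ be a test function. For all sufficiently large $k$, the problem $\mathsf{EDP}(k)$ is $\cC^r$, satisfies $\mathsf{LICQ}$ on its compact feasible set, and has optimal value $F^*$. Moreover, $w\mapsto(E(w),0)$ preserves objective values and maps
\begin{enumerate}
\item[(a)] the set $\{T=0\}$ bijectively onto the $\mathsf{KKT}$ points of $\mathsf{EDP}(k)$;
\item[(b)] the local minimizers of $\mathsf{BLP}$ bijectively onto those of $\mathsf{EDP}(k)$;
\item[(c)] the global minimizers of $\mathsf{BLP}$ bijectively onto those of $\mathsf{EDP}(k)$.
\end{enumerate}
For $\cC^{r+2}$ data and $T=T_*$, the set in (a) is the set of C-stationary points of $\mathsf{BLP}$.
\end{theorem}

\begin{proof}
Smoothness, compactness, and \textsf{LICQ} come from Theorem \ref{thm:licq}, which also shows that all points of $Z$ are \textsf{KKT} points. On $Z$ the objective equals $F(w)$.

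To prove (a), we must exclude \textsf{KKT} points outside $Z$. On $W$, consider the definable function
\[
\chi(w)=\gamma(w)+\inf_{\alpha\geq0}\|\nabla F(w)+\alpha\nabla\gamma(w)\|.
\]
The set $\Sigma$ is definable and nonempty. By Proposition \ref{prop:akkt} and compactness, $\chi(w^\nu)\to0$ implies $\dist(w^\nu,\Sigma)\to0$. Also $|T|\lesssim\dist(\cdot,\Sigma)$ on $W$, because $T$ is locally Lipschitz and vanishes on $\Sigma$. Lemma \ref{lem:loj} therefore gives an integer $b_1$ with
\begin{equation}
\label{eq:b1}
|T(w)|^{b_1}\lesssim\dist(w,\Sigma)^{b_1}\lesssim\chi(w),\qquad w\in W.
\end{equation}
Note that $T$ itself need not be definable.

Suppose there is a \textsf{KKT} point outside $Z$, and take $\alpha$ from Lemma \ref{lem:kkt}. Then $\alpha\|\nabla\gamma\|$ is bounded independently of $k$. Let $c,c',\theta$ be given by \textbf{F2} for $\gamma$ on an open ball containing $W$, and let $1/k<\min\{c',\theta\}$. If $\gamma\geq\sigma$, then $0<\gamma\leq1/k$ and
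\[
\alpha\|\nabla\gamma\|\geq k(2\gamma)^{1/k-1}c\gamma^{1-\theta}\geq ck/2,
\]
which is impossible for large $k$. Hence $\gamma<\sigma\leq(|T|/k)^{k-1}$ for large $k$. Combining this with (\ref{eq:res}) and (\ref{eq:b1}) gives $|T|^{b_1}\lesssim k^2(|T|/k)^{k-1}$. Since $T\neq0$, we obtain
\[
1\lesssim k^{2-b_1}\big(|T|/k\big)^{k-1-b_1}.
\]
The right side tends to zero uniformly on $W$. This contradiction proves (a).

We next show that minimizers of \textsf{BLP} give minimizers of $\mathsf{EDP}(k)$. As $\pi$ is a homeomorphism, we can argue with $(w,u)$. Lemma \ref{lem:loj} gives $\dist(w,\cF)^{b_2}\lesssim\gamma(w)$ on $W$ for some $b_2$. Let $L$ be a Lipschitz constant of $F$ on $W$, and let $w'$ be a point of $\cF$ nearest to $w$. For large $k$, we have $k^2\gamma^{1/k}\geq k^2\gamma^{1/b_2}\geq L\dist(\cdot,\cF)$ on $W$. So every feasible $(w,u)$ satisfies
\begin{equation}
\label{eq:low}
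\Phi_k(w,u)\geq F(w)+L\|w-w'\|\geq F(w').
\end{equation}
If $\bar w$ is a local minimizer of \textsf{BLP}, then $T(\bar w)=0$ by Proposition \ref{prop:akkt}, and so $\Phi_k(\bar w,0)=F(\bar w)$. Since $\|w'-\bar w\|\leq2\|w-\bar w\|$, inequality (\ref{eq:low}) shows that $(\bar w,0)$ is a local minimizer. It also shows that $(\bar w,0)$ is a global minimizer when $\bar w$ is. In particular, the optimal value is $F^*$.

Conversely, a local minimizer of $\mathsf{EDP}(k)$ is a \textsf{KKT} point by \textsf{LICQ}. By (a), it has the form $(\bar w,0)$ with $T(\bar w)=0$, and so $\bar w\in\cF$. If it is a global minimizer, then $F(\bar w)=F^*$. This proves (c).

To finish (b), let $A$ be the definable set of points of $\cF$ that are not local minimizers of \textsf{BLP}. The function
\[
\omega(\bar w,t)=F(\bar w)-\min\{F(w):w\in\cF,\ \|w-\bar w\|\leq t\}
\]
is definable and positive on $A\times(0,1]$. By \textbf{F1}, there is a single exponent $b_3$ such that each $\bar w\in A$ satisfies $\omega(\bar w,t)\geq t^{b_3}$ for small $t$. Let $k>b_3$, let $\bar w\in A$ with $T(\bar w)=0$, and let $w_t$ attain the minimum above. Then $(w_t,0)$ is feasible and $|T(w_t)|\leq Ct$. For all small $t$,
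\[
\Phi_k(w_t,0)\leq F(\bar w)-t^{b_3}+k^2(Ct/k)^k<\Phi_k(\bar w,0).
\]
So $(\bar w,0)$ is not a local minimizer, which proves (b).
\end{proof}

\section{Algorithm and Examples}
\label{sec:ex}

Algorithm 1 of \cite{oa} solves a sequence of problems with decreasing regularization. Theorem \ref{thm:exact} shows that, in principle, one fixed problem and an elementary method are enough.

\begin{corollary}
In the setting of Theorem \ref{thm:exact}, let $r\geq2$, let the data be $\cC^{r+2}$, and let $T=T_*$. Fix a sufficiently large $k$. Run gradient descent on $\Phi_k\circ\pi$ from $\pi^{-1}(w_0,0)$, where $w_0\in\cF$, with a sufficiently small constant step. Then the iterates are feasible and bounded, and the $w$-component of every cluster point is C-stationary for $\mathsf{BLP}$.
\end{corollary}

\begin{proof}
For large $k$, the initial value is at most $\max_WF+1$. Where the constraint is active, we have $\|u\|\leq k$ and so $\gamma+\sigma\geq1/k$. There $\Phi_k\geq\min_WF+k^{2-1/k}$. Thus, for large $k$, the feasible points whose value is at most the initial one form a compact set of strictly feasible points. The gradient is Lipschitz on a neighborhood of this set. With a small step, the descent lemma keeps the iterates in the set and drives the gradient to zero. Now apply Theorem \ref{thm:exact}(a).
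\end{proof}

\subsection{A Degenerate Polynomial Problem}

\begin{example}
Let $X=[0,1]$ and $F=x+y$, and let the follower minimize $y^4$ over $[-1,1]$. Then $\cF=[0,1]\times\{0\}$, and the only local minimizer is the origin.

For $0<\epsilon\leq1$, the point $y=-\epsilon^{1/4}$ is an $\epsilon$-solution of the lower level. So $\mathsf{DBP}(\epsilon,\mu)$ has value at most $-\epsilon^{1/4}$ and is never exact. No finite multiple of the \textsf{KKT} residual $4|y|^3$ is an exact penalty, and (\ref{eq:C}) has no solution with $a>0$. Nevertheless, for large $k$ the only local minimizer of $\mathsf{EDP}(k)$ is $(E(0),0)$.

Here $\Sigma=\cF$, as we see by taking $a=0$, $v=1$, and $\eta,\kappa=0$. So the Fritz John condition does not single out the minimizer, and the \textsf{KKT} values of $\mathsf{EDP}(k)$ fill $[0,1]$. By Sard's theorem, the \textsf{KKT} values of a $\cC^\infty$ program satisfying \textsf{LICQ} form a null set. Hence no reformulation can satisfy Theorem \ref{thm:exact} with $r=\infty$.\hfill$\blacklozenge$
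\end{example}

\subsection{Smooth Data that are not Subanalytic}

Consider any sequence of reformulations of a family of bilevel programs indexed by $\beta\in[0,1]$. Suppose each sufficiently late member satisfies \textsf{MFCQ}, has feasible sets bounded uniformly in $\beta$, and has functions and gradients that are jointly continuous in $\beta$ and the variables. Its optimal value $V_k(\beta)$ is then continuous: \textsf{MFCQ} gives upper semicontinuity, and compactness gives lower semicontinuity. The next example shows that such a sequence cannot be eventually exact for all $\cC^\infty$ data.

\begin{example}
Let $\vartheta(\beta)=1-1/j$ when $\beta=i/j$ in lowest terms, and let $\vartheta(\beta)=1$ when $\beta$ is irrational. This function is lower semicontinuous, so $\{(\beta,x)\in[0,1]^2:x\geq\vartheta(\beta)\}$ is closed. It is therefore the zero set of a $\cC^\infty$ function $c\geq0$.

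Let $X=[0,1]$ and $F=x-2y$, and let the follower minimize $c(\beta,x)y$ over $[0,1]$. Then \textbf{A1}, \textbf{A2}, \textbf{R1}, and \textbf{R2} hold, and the optimal value is $\vartheta(\beta)-2$.

Suppose that, for each $\beta$, we had $V_k(\beta)=\vartheta(\beta)-2$ for all large $k$. The closed sets $\{\beta:V_k(\beta)=V_j(\beta)\text{ for all }k\geq j\}$ would cover $[0,1]$. By Baire's theorem, one of them would contain an interval, and $\vartheta$ would be continuous on it. But $\vartheta$ is discontinuous at every rational. So \textbf{S1} cannot be replaced by infinite differentiability.\hfill$\blacklozenge$
\end{example}

\section{Conclusion}

Under the hypotheses of \cite{oa}, a subanalytic bilevel program is equivalent to a single $\cC^r$ program that satisfies \textsf{LICQ}. The equivalence covers global minimizers, local minimizers, and stationary points.

The result is structural, and we make no claim of numerical efficiency. The threshold for $k$ depends on the instance, and we have not bounded it. The objective is very flat near its \textsf{KKT} points, and the convexity of $\mathsf{DBP}(\epsilon,\mu)$ for fixed $x$ is lost. With $T=\gamma$, the lower level enters only through convex programs and a scalar equation; this suffices for (b) and (c) of Theorem \ref{thm:exact}, but every point of $\cF$ then gives a \textsf{KKT} point. The sharp test $T_*$ requires an integral over the multipliers. Cheaper tests and effective bounds on $k$ are natural next questions.

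\end{document}
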